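\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}

\title{Classical representations of quantum dichotomies:\\ rigidity from data processing at all R\'enyi orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard, maximal, and geodesic quantum $f$-divergences are each computed from one classical experiment attached to a pair of states. We ask which such assignments turn quantum data processing into classical data processing. A \textit{classical representation} assigns an experiment to every pair of full-rank states in finite dimension, leaves commuting pairs unchanged, and respects unitary equivalence, tensor products, and classically flagged mixtures. We call it \textit{monotone} if no quantum channel increases any of its R\'enyi divergences, in either orientation. Every channel is then reproduced on independent samples by stochastic maps, at rates arbitrarily close to one. Without any continuity or smoothness assumption, we prove that in every monotone representation the Hellinger transform of $(\rho,\sigma)$ is $\Tr\exp[(1-\alpha)H_0+\alpha H_1]$, where $H_0$, $H_1$, and $H_1-H_0$ are Hermitian matrices whose eigenvalues are the logarithms of those of $\rho$, $\sigma$, and $\rho^{-1}\sigma$. The log-likelihood ratio thus has a Bessis--Moussa--Villani law. For qubits this determines the experiment uniquely, and we give it in closed form. Consequently, no monotone representation uses only finite alphabets or yields the Umegaki relative entropy, and no classical representation reproduces every channel on a single sample. Monotone representations do exist, and their uniqueness fails for qutrits. The main tool is a L\"owner theorem for monotone, tensor-multiplicative lists of eigenvalues.
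\end{abstract}

\section{Introduction}\label{sec:introduction}

Many measures of quantum distinguishability are evaluated by first replacing two density operators with two probability laws. The standard $f$-divergences \cite{petz} are classical divergences of the Nussbaum--Szko\l{}a distributions \cite{ns}, and the maximal ones, for operator-convex $f$, are classical divergences of Matsumoto's canonical reverse test \cite{matsumoto}. Buscemi \cite{buscemi} recently obtained both experiments, together with those behind the geodesic divergences \cite{capel}, as optimal forward and reverse laws of retrodictive tests at different reference states. In all these examples, commuting states keep their usual classical description, independent systems receive independent experiments, and a classical flag attached to the states remains a flag. We call an assignment with these properties a \textit{classical representation}.

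Reference~\cite{buscemi} ends by asking which quantum transformations can be carried out on retrodictive tests by processing both laws with one stochastic map. We consider the complementary problem. Which classical representations allow \textit{every} channel to be carried out in this way? For many independent samples, classical convertibility is governed by the R\'enyi divergences of all orders \cite{mpst}. The natural requirement is therefore data processing for the Hellinger transform
\begin{align*}
Q_\alpha=\int\Big(\frac{dR}{dF}\Big)^{\alpha}dF
\end{align*}
of the assigned laws $(F,R)$, at every real $\alpha$. We call such a representation \textit{monotone}. Operator convexity, on which the examples above rely, covers only $-1\leq\alpha\leq2$.

At a single order, additivity and data processing leave considerable freedom. The least and greatest quantum extensions differ \cite{rubboli}, and a characterization of additive quantum R\'enyi divergences is the subject of \cite{characterization}. Our main result shows that little of this freedom survives when all orders must come from one experiment. For full-rank states in finite dimension, every monotone representation satisfies
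\begin{align}
Q_\alpha(\rho,\sigma)=\Tr\exp[(1-\alpha)H_0+\alpha H_1],
\label{eq:intro}
\end{align}
where the spectra of the Hermitian matrices $H_0$, $H_1$, and $H_1-H_0$ are the logarithms of the spectra of $\rho$, $\sigma$, and $\rho^{-1}\sigma$. Bessis, Moussa, and Villani conjectured, and Stahl proved, that functions of the form \eqref{eq:intro} are Laplace transforms of positive measures \cite{bmv,stahl}. Here the implication runs in the opposite direction: a Laplace transform that is compatible with quantum data processing must have this form.

For qubits, the three spectra fix \eqref{eq:intro} completely. The states $I/2$, $\rho$, and $\sigma$ determine a hyperbolic triangle, and the experiment is read from the Euclidean triangle with the same side lengths. If the states do not commute, it has two atoms joined by a Bessel density, and its relative entropy is strictly larger than Umegaki's. In particular, no choice of references makes the finitely supported laws of retrodictive tests into a monotone representation. The same formula shows that no classical representation converts every channel into a stochastic map on one sample. The experiments behind the hockey-stick divergences \cite{ht,lhc} do have this one-sample property \cite[Corollary 6.3]{schmitt}, but they do not respect tensor products.

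The proof extracts from $Q_\alpha$ a list of $d$ positive numbers that behave like the eigenvalues of a $d\times d$ matrix. For $\alpha>1$, after a change of variables, data processing makes each of these numbers monotone in the operator order. We then prove that a list with these properties always solves a nonlinear eigenvalue problem for an operator-monotone matrix function. Such functions are analytic, as in the several-variable versions of L\"owner's theorem \cite{amy,ptd,palfia}, and the resulting bounds do not depend on $\alpha$. On the other hand, the Taylor coefficients of a Hellinger transform at a pair of equal states are polynomials in $\alpha$. The uniform bounds restrict their degrees, and this leads to \eqref{eq:intro}.

Section~\ref{sec:representations} gives the definitions and states the rigidity theorem, which is proved in Sections~\ref{sec:means}--\ref{sec:order}. Section~\ref{sec:qubits} treats qubits and derives the impossibility results. Section~\ref{sec:existence} checks that the hypotheses can be met, using the Wiener--Masani factorization, and shows that uniqueness ends at dimension two.

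\section{Classical representations and data processing}\label{sec:representations}

All Hilbert spaces are finite dimensional, and the two states of a pair are always full rank (\textit{faithful}). The output space of a channel is restricted to the common support of the two output states.

An \textit{experiment} is a pair $(F,R)$ of mutually absolutely continuous probability laws on a Polish space. We identify two experiments if the log-likelihood ratio $\log(dR/dF)$ has the same law $\nu$ under $F$; each is then a stochastic image of the other. The Hellinger transform is
\begin{align*}
Q_\alpha=\int e^{\alpha t}\,d\nu(t),\qquad\alpha\in\mathbb R.
\end{align*}
For positive $\alpha\neq1$, the R\'enyi divergences are $D_\alpha(R\Vert F)=(\alpha-1)^{-1}\log Q_\alpha$ and $D_\alpha(F\Vert R)=(\alpha-1)^{-1}\log Q_{1-\alpha}$.

\begin{definition}\label{def:representation}
A \textit{classical representation} assigns an experiment $(F,R)$ to every pair $(\rho,\sigma)$ of faithful states, in every finite dimension, subject to the following rules.
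\begin{enumerate}
\item Unitarily equivalent pairs receive the same experiment. A commuting pair receives its two lists of eigenvalues in a common eigenbasis.
\item The pair $(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)$ receives $(F_1\otimes F_2,R_1\otimes R_2)$.
\item For strictly positive probability vectors $(r_k)$ and $(s_k)$, the pair $(\bigoplus_kr_k\rho_k,\bigoplus_ks_k\sigma_k)$ receives $(\bigoplus_kr_kF_k,\bigoplus_ks_kR_k)$.
\end{enumerate}
We write $Q_\alpha(\rho,\sigma)$ for the Hellinger transform of the assigned experiment. The representation is \textit{monotone} if every quantum channel $\Phi$ satisfies
\begin{align}
Q_\alpha(\Phi(\rho),\Phi(\sigma))&\leq Q_\alpha(\rho,\sigma)\qquad\text{for }\alpha\notin[0,1],
\label{eq:dpi}
\end{align}
together with the reverse inequality for $0<\alpha<1$.
\end{definition}

The spectral laws of \cite{buscemi} at the flat, endpoint, and power references obey the three rules. No regularity in $(\rho,\sigma)$ is included in the definition.

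It is convenient to admit unnormalized positive definite pairs by setting
\begin{align*}
Q_\alpha(r\rho,s\sigma):=r^{1-\alpha}s^\alpha Q_\alpha(\rho,\sigma),\qquad r,s>0.
\end{align*}
This multiplies $\nu$ by $r$ and translates it by $\log(s/r)$. Then $Q_\alpha$ is additive on direct sums and multiplicative on tensor products, with $Q_0=\Tr\rho$ and $Q_1=\Tr\sigma$, and the data-processing inequalities are unaffected.

For a monotone representation, the likelihood ratio is automatically bounded. Write $\rho^{-1/2}\sigma\rho^{-1/2}=\sum_j\ell_jP_j$ and $f_j=\Tr[\rho P_j]$. Matsumoto's device, which prepares $\sqrt\rho P_j\sqrt\rho/f_j$ on input $j$, sends $(f_j)$ to $\rho$ and $(\ell_jf_j)$ to $\sigma$. Hence $Q_\alpha(\rho,\sigma)\leq\sum_jf_j\ell_j^\alpha$ for $\alpha\notin[0,1]$. Letting $\alpha\to\pm\infty$ gives
\begin{align}
\operatorname{supp}\nu\subseteq\big[\min_j\log\ell_j,\ \max_j\log\ell_j\big].
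\label{eq:support}
\end{align}
In particular, $Q_\alpha(\rho,\sigma)$ is finite and extends to an entire function of $\alpha$.

\begin{remark}[Operational meaning of monotonicity]
Consider two nontrivial experiments with bounded log-likelihood ratios. By \cite[Proposition 3]{mpst}, the supremum of the ratios $m/n$ for which a stochastic map takes $n$ copies of the first exactly to $m$ copies of the second is the infimum of the ratios of their R\'enyi divergences, over all positive orders and both orientations. Thus, for a representation by such bounded experiments, monotonicity means precisely that every channel is reproduced classically at rates arbitrarily close to one.
\end{remark}

\begin{theorem}[Rigidity of monotone representations]\label{thm:rigidity}
Fix a monotone classical representation, and let $\rho,\sigma$ be faithful states in dimension $d$. There are real symmetric $d\times d$ matrices $H_0,H_1$ such that
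\begin{align}
Q_\alpha(\rho,\sigma)=\Tr\exp[(1-\alpha)H_0+\alpha H_1]\qquad\text{for all }\alpha\in\mathbb R.
\label{eq:rigidity}
\end{align}
With multiplicities, the eigenvalues of $H_0$, $H_1$, and $H_1-H_0$ are the logarithms of the eigenvalues of $\rho$, $\sigma$, and $\rho^{-1}\sigma$, respectively.
\end{theorem}

That matrices with these three spectra exist at all is a case of Thompson's conjecture, proved in \cite{klyachko,amw}. The content of the theorem is that every monotone representation is computed from such matrices.

\section{Spectral means from data processing}\label{sec:means}

Throughout this section, a monotone representation is fixed.

\subsection{The spectrum of a Hellinger transform}

Each $Q_\alpha$ is a homomorphism on a semiring of pairs, as in \cite{pvw}. We first apply to it the total-positivity argument familiar from the characters of the infinite symmetric group \cite{thoma}. Polynomial representations $\pi$ of $GL_d(\mathbb C)$ are always taken with $\pi(X^\dagger)=\pi(X)^\dagger$. The irreducible ones are denoted by $\pi_\lambda$, and their characters are the Schur polynomials $s_\lambda$; see \cite{macdonald}.

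\begin{proposition}\label{prop:spectrum}
For every real $\alpha$ and every positive definite pair $(\rho,\sigma)$ in dimension $d$, there is a unique list $x=(x_1\geq\dots\geq x_d>0)$ such that
\begin{align}
Q_\alpha(\pi_\lambda(\rho),\pi_\lambda(\sigma))=s_\lambda(x)\qquad\text{for all }\lambda.
\label{eq:schur}
\end{align}
The list of a direct sum is the union of the two lists, and that of a tensor product consists of all pairwise products.
\end{proposition}

\begin{proof}
The number $Q_\alpha(\pi(\rho),\pi(\sigma))$ depends only on the character of $\pi$, and is additive and multiplicative in $\pi$. It therefore defines a homomorphism on the ring of symmetric polynomials in $d$ variables, that is, evaluation at a unique unordered list $x\in\mathbb C^d$. The elementary symmetric polynomials take the values
\begin{align}
e_j(x)=Q_\alpha(\wedge^j\rho,\wedge^j\sigma)>0,\qquad 0\leq j\leq d.
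\label{eq:exterior}
\end{align}
Every minor of the Toeplitz matrix $(e_{j-i}(x))$ is zero or a skew Schur polynomial at $x$. Skew Schur polynomials are nonnegative combinations of Schur polynomials, so all these minors are nonnegative. By the Aissen--Schoenberg--Whitney theorem \cite{asw}, this implies that $\sum_je_j(x)w^j=\prod_j(1+x_jw)$ has only real negative zeros. Hence all $x_j$ are positive.

Finally, $\pi(X\oplus X')$ and $\pi(X\otimes X')$ decompose into direct sums of representations $\pi_1(X)\otimes\pi_2(X')$. Their characters decompose in the same way, which gives the last assertion.
\end{proof}

\subsection{Monotonicity of the individual eigenvalues}

We now write $p=(A,B)$ for a pair of positive definite matrices of the same size. Sums, products, and inequalities of pairs are taken componentwise, and a single matrix $X$ also stands for the pair $(X,X)$.

\begin{definition}\label{def:mean}
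A \textit{spectral mean} assigns a list $y_1(p)\geq\dots\geq y_d(p)>0$ to every pair $p$ of size $d$, for every $d$, with the following properties.
\begin{enumerate}
\item The list is unitarily invariant, takes direct sums to unions, and takes tensor products to lists of pairwise products.
\item The scalar pair $(t,t)$ receives the number $t$.
\item If $p\leq p'$, then $y_j(p)\leq y_j(p')$ for every $j$.
\end{enumerate}
\end{definition}

It follows that $y(tp)=t\,y(p)$ for $t>0$, that $y(X,X)$ is the spectrum of $X$, and, by homogeneity and monotonicity, that each $y_j$ is continuous.

\begin{proposition}\label{prop:mean}
Let $\alpha>1$. For $p=(A,B)$, let $x(p)$ be the list of Proposition~\ref{prop:spectrum} for
\begin{align}
\rho=B^{-1/2}AB^{-1/2},\qquad\sigma=B^{-1}.
\label{eq:substitution}
\end{align}
Then the numbers $x_j(p)^{-1/\alpha}$, in decreasing order, form a spectral mean.
\end{proposition}

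The proof expresses a derivative as an average over a probability law. This step was suggested by the reconstruction of divergences from such averages in \cite{characterization}, although no result of that work is used.

\begin{proof}
The substitution \eqref{eq:substitution} is a diffeomorphism that commutes with unitary conjugations, direct sums, tensor products, and polynomial representations. The scalar pair $(t,t)$ gives $x=t^{-\alpha}$. It remains to show that each $x_j$ is nonincreasing in $p$. Put $q(p)=Q_\alpha(\rho,\sigma)$.

\textit{Monotonicity of $q$.} Discarding the flag of a direct sum is a channel, so
\begin{align*}
Q_\alpha(\rho+\rho',\sigma+\sigma')\leq Q_\alpha(\rho,\sigma)+Q_\alpha(\rho',\sigma').
\end{align*}
Thus $Q_\alpha$ is jointly convex, and in particular continuous. Taking $\sigma'=\delta\sigma$ and letting $\delta\downarrow0$ shows that it is nonincreasing in $\rho$, so $q$ is nonincreasing in $A$. If $B'>B$, then $C=B'^{-1/2}B^{1/2}$ satisfies $C^\dagger C<I$, and replacing $B$ by $B'$ replaces $(\rho,\sigma)$ by $(C\rho C^\dagger,C\sigma C^\dagger)$. This pair is a direct summand of the output of the channel $X\mapsto CXC^\dagger\oplus C'XC'$, where $C'=(I-C^\dagger C)^{1/2}$. Hence $q$ is also nonincreasing in $B$.

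Each $\pi_\lambda$ preserves the order of positive matrices, because it is a summand of a tensor power. Therefore
\begin{align*}
x_1(p)\cdots x_k(p)=\lim_{n\to\infty}q\big(\pi_{(n^k)}(p)\big)^{1/n}
\end{align*}
is nonincreasing, where $(n^k)$ is the partition with $k$ parts equal to $n$. It is also homogeneous, and hence locally Lipschitz. Taking ratios, every $x_k$ is locally Lipschitz.

\textit{Subgradients.} Call a linear functional $\ell$ a subgradient at $p$ if $q(p+\Delta)\geq q(p)+\ell(\Delta)+o(\|\Delta\|)$. Subgradients exist at every pair, since $q$ is a convex function composed with a smooth map, and they form a convex set. Monotonicity gives $\ell(\Delta)\leq0$ for $\Delta\geq0$. Moreover, if $q$ is differentiable along a smooth curve through $p$, then its derivative equals $\ell$ applied to the tangent vector.

Consider $p_t=(A+t\Delta,B)$ with $\Delta\geq0$, and suppose that all $x_k(p_t)$ are differentiable at $t=0$, with derivatives $\dot x_k$. Lipschitz functions on a line are differentiable almost everywhere, so monotonicity in $A$ follows once we show that $\dot x_k\leq0$.

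Write $q=q(p_0)$ and $D=A^{-1/2}\Delta A^{-1/2}$. By averaging, choose a permutation-invariant subgradient $\ell_N$ at $p_0^{\otimes N}$. Scaling the first component shows that $\ell_N(A^{\otimes N},0)=(1-\alpha)q^N$. Consequently, there is a permutation-invariant density operator $\tau_N$ such that
\begin{align*}
\ell_N(X,0)=(1-\alpha)q^N\Tr\big[\tau_N(A^{-1/2})^{\otimes N}X(A^{-1/2})^{\otimes N}\big].
\end{align*}
Let $\lambda$ be a partition of $n\leq N$, let $\Pi_\lambda$ be its Schur--Weyl projection on $n$ copies, and let $m_\lambda$ be the multiplicity of $\pi_\lambda$. Along the curve
\begin{align*}
\big[\Pi_\lambda p_t^{\otimes n}+(I-\Pi_\lambda)p_0^{\otimes n}\big]\otimes p_0^{\otimes(N-n)},
\end{align*}
the function $q$ equals $m_\lambda s_\lambda(x(p_t))q^{N-n}$ plus a constant. Its derivative at zero exists, and therefore
\begin{align}
m_\lambda\frac{d}{dt}s_\lambda(x(p_t))\Big|_{t=0}
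=(1-\alpha)q^n\Tr\Big[\tau_N^{(n)}\,\Pi_\lambda\sum_{i=1}^nD_i\Big].
\label{eq:schur-derivative}
\end{align}
Here $\tau_N^{(n)}$ is the marginal on $n$ copies, and $D_i$ is $D$ acting on the $i$th copy.

\textit{The de Finetti average.} Pass to a subsequence of $N$ along which all marginals converge. The limits form a consistent family of permutation-invariant states. By the quantum de Finetti theorem \cite{hm}, they equal $\int\omega^{\otimes n}\,dm(\omega)$ for a probability law $m$ on density operators.

Let $\chi_\lambda$ be the value of the symmetric-group character $\lambda$ on an $n$-cycle. Then $\sum_\lambda\chi_\lambda s_\lambda(x)=\sum_kx_k^n$, while $\sum_\lambda(\chi_\lambda/m_\lambda)\Pi_\lambda$ is the average of the operators representing the $n$-cycles. Multiplying \eqref{eq:schur-derivative} by $\chi_\lambda/m_\lambda$ and summing, we obtain
\begin{align*}
\sum_kx_k^{n-1}\dot x_k=(1-\alpha)\int\Tr[(q\omega)^nD]\,dm(\omega),\qquad n\geq1.
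\end{align*}
For every real polynomial $f$, it follows that
\begin{align*}
\sum_kf(x_k)^2\dot x_k=(1-\alpha)\int\Tr[q\omega f(q\omega)^2D]\,dm(\omega)\leq0.
\end{align*}
Choose $f$ to vanish at all but one of the distinct values $x_k$. Ordered functions that coincide at $t=0$, and are differentiable there, have the same derivative. Hence every $\dot x_k\leq0$. Variations of $B$ are treated identically, with the scaling exponent $1-\alpha$ replaced by $-1$.
\end{proof}

\section{A L\"owner theorem for spectral means}\label{sec:loewner}

Fix an arbitrary spectral mean $y$. A pair is \textit{regular} if none of the numbers $y_j(p)$ equals $1$, and $n(p)$ denotes the number of them that exceed $1$. For every $p$, the pair $e^\eta p$ is regular for all sufficiently small $\eta>0$.

\begin{theorem}[Operator form of a spectral mean]\label{thm:loewner}
There is a continuous map $M$ from pairs to positive definite matrices of the same size with the following properties. It is unitarily covariant, preserves direct sums, is monotone and concave in the operator order, and satisfies $M(tI)=tI$. For every regular $p$, the matrix $M(p)-I$ is invertible and has exactly $n(p)$ positive eigenvalues.
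\end{theorem}

A spectral mean comes with no eigenvectors. We recover a matrix from it by coupling $p$ weakly to a probe with eigenvalue $1$ and observing the second-order shift of that eigenvalue. For an ordinary matrix $X$, this procedure gives the resolvent $(I-X)^{-1}$.

\subsection{Weak coupling to a probe}

\begin{lemma}\label{lem:probe}
There are Hermitian matrices $G(p)$, defined for regular $p$, that are unitarily covariant, preserve direct sums, and satisfy $G(tI)=(1-t)^{-1}I$. If $p\leq p'$ are regular, then $G(p')-G(p)$ has at most $n(p')-n(p)$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let $p$ be a regular pair on $\mathcal H$, where we allow $\mathcal H=0$. For a linear map $X:\mathbb C^m\to\mathcal H$ and a Hermitian $m\times m$ matrix $S$, set
\begin{align*}
p[X,S]_\eps=\begin{pmatrix}p&\eps X\\ \eps X^\dagger&I+\eps^2S\end{pmatrix}.
\end{align*}
We call its blocks the bulk, the border, and the corner, and $\mathbb C^m$ the probe space. We repeatedly use the inequality
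\begin{align}
\pm\begin{pmatrix}0&Z\\Z^\dagger&0\end{pmatrix}\leq\begin{pmatrix}\delta I&0\\0&\delta^{-1}\|Z\|^2I\end{pmatrix},\qquad\delta>0.
\label{eq:border}
\end{align}
It places $p[X,S]_\eps$ between the two pairs $(p\pm\delta I)\oplus(1\pm C\eps^2)I$, where $C=\|S\|+\|X\|^2/\delta$. Fix a sufficiently small $\delta$. As $\eps\downarrow0$, the entries of the list in positions $n(p)+1,\dots,n(p)+m$ then lie within $C\eps^2$ of $1$, and all other entries stay away from $1$. The same bounds hold for $e^\eta p$, uniformly in small $\eta\geq0$.

Fix a free ultrafilter on the sequence $\eps=1/k$, and use it to define
\begin{align*}
\mu_j^\eta(p,X,S)&=\lim_\eps\frac{y_{n(p)+j}\big((e^\eta p)[X,S]_\eps\big)-1}{\eps^2},
&\mu_j(p,X,S)&=\lim_{\eta\downarrow0}\mu_j^\eta(p,X,S).
\end{align*}
The second limit exists by monotonicity. The list $\mu_1\geq\dots\geq\mu_m$ is invariant under unitary changes of basis in the bulk and in the probe space. Direct sums of bordered pairs give unions of lists, and an uncoupled regular summand of the bulk has no effect. If $\mathcal H=0$, the list is the spectrum of $S$.

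\textit{Addition.} For another regular pair $p'$ on $\mathcal H'$, a vector $\xi\in\mathcal H'$, and $s\in\mathbb R$, we claim that
\begin{align}
\mu_j\left(p\oplus(I_m\otimes p'),\begin{pmatrix}X\\I_m\otimes\xi\end{pmatrix},S+sI\right)=\mu_j(p,X,S)+\mu_1(p',\xi,s).
\label{eq:addition}
\end{align}
Consider $T_\eps=(e^\eta p)[X,S]_\eps\otimes(e^\eta p')[\xi,s]_\eps$, with probe space $\mathbb C^m\otimes\mathbb C$. Its bulk is $r_\eta+O(\eps)$, where
\begin{align*}
r_\eta=e^\eta p\oplus(I_m\otimes e^\eta p')\oplus(e^{2\eta}p\otimes p').
\end{align*}
Its border is $\eps X'+O(\eps^2)$, where $X'$ is the column with blocks $X$, $I_m\otimes\xi$, and $0$. Its corner is $I+\eps^2(S+sI)+O(\eps^4)$. For fixed $\eta,\delta>0$ and small $\eps$, we therefore have
\begin{align*}
(1-\delta\eps^2)\,r_{\eta/2}[X',S+sI]_\eps\leq T_\eps\leq(1+\delta\eps^2)\,r_{2\eta}[X',S+sI]_\eps.
\end{align*}
Indeed, each difference has bulk bounded below by a positive constant, border $O(\eps^2)$, and corner $\delta\eps^2I+O(\eps^4)$. For all small $\eta>0$, the pairs $r_\eta$ are regular and have the same $n(r_\eta)$, and their last summand is uncoupled. The $m$ entries of $y(T_\eps)$ that tend to $1$ are the products of the corresponding entries of its two factors. Taking the limits in $\eps$, $\delta$, and $\eta$, in this order, proves \eqref{eq:addition}. The case $\mathcal H'=0$ says that adding $sI$ to $S$ adds $s$ to every $\mu_j$.

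\textit{Compression.} For an isometry $V:\mathbb C^{m'}\to\mathbb C^m$ and every $j\leq m'$,
\begin{align}
\mu_m(p,X,S)\leq\mu_j(p,XV,V^\dagger SV)\leq\mu_1(p,X,S).
\label{eq:compression}
\end{align}
To see this, split the probe space into the range of $V$ and its complement. Given $\eta,\delta>0$, inequality \eqref{eq:border} provides a constant $L$, independent of $\eps$, such that
\begin{align*}
(e^\eta p)[X,S]_\eps\leq(e^{2\eta}p)[XV,V^\dagger SV+\delta I]_\eps\oplus(1+L\eps^2)I.
\end{align*}
Compare the entries in position $n(p)+m$, and take the limits in $\eps$, $\eta$, and $\delta$. This gives the first inequality in \eqref{eq:compression}. The second follows from the corresponding lower bound, with $\eta/2$, $-\delta$, and $-L$.

\textit{A one-dimensional probe.} Put $g_p(\xi)=\mu_1(p,\xi,0)$. Equation \eqref{eq:addition} gives $g_{p\oplus p'}(\xi\oplus\zeta)=g_p(\xi)+g_{p'}(\zeta)$. A unitary that mixes two copies of $\mathcal H$ preserves $p\oplus p$, so
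\begin{align*}
g_p(\xi)+g_p(\zeta)=g_p\Big(\frac{\xi+\zeta}{\sqrt2}\Big)+g_p\Big(\frac{\xi-\zeta}{\sqrt2}\Big).
\end{align*}
Also $g_p$ is invariant under phases and satisfies $|g_p(\xi)|\leq C_p\|\xi\|^2$. Taking $\zeta=\xi$ gives $g_p(\sqrt2\xi)=2g_p(\xi)$, so the displayed identity is the parallelogram law. By the Jordan--von Neumann argument, $g_p(\xi)=\xi^\dagger G(p)\xi$ for a Hermitian matrix $G(p)$. Covariance and the direct-sum property are inherited from $g$. For $p=tI$, both components of the bordered pair coincide, and ordinary perturbation theory gives $G(tI)=(1-t)^{-1}I$.

\textit{A general probe.} We next show that
\begin{align}
\lambda_{\min}(E)\leq\mu_j(p,X,S)\leq\lambda_{\max}(E),\qquad E:=S+X^\dagger G(p)X.
\label{eq:effective}
\end{align}
After shifting $S$, it suffices to prove that $E\geq0$ makes all $\mu_j$ nonnegative and that $E\leq0$ makes them all nonpositive.

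First suppose that the bulk consists of $N$ copies of $p$ and that the border on copy $r$ is $\xi_rv_r^\dagger$, with $\|v_r\|=1$. In this case $E=S+\sum_rg_p(\xi_r)v_rv_r^\dagger$. Form the direct sum of $N+1$ bordered pairs, each with probe space $\mathbb C^m$. For $r\leq N$, use the data
\begin{align*}
\big(p,\ \sqrt{N+1}\,\xi_rv_r^\dagger,\ -(N+1)g_p(\xi_r)v_rv_r^\dagger\big),
\end{align*}
whose list consists of zeros. For the last summand, use no bulk and the corner term $(N+1)E$. Compression by $w\mapsto(N+1)^{-1/2}(w,\dots,w)$ returns the original data, so \eqref{eq:compression} gives the assertion in this case.

To reduce a general border $X$ to this case, let $(e_i)_{i\leq d}$ and $(f_j)_{j\leq m}$ be orthonormal bases of $\mathcal H$ and $\mathbb C^m$. Apply \eqref{eq:addition} with
\begin{align*}
p'=p^{\oplus d},\qquad\xi=t(e_1\oplus\dots\oplus e_d),\qquad s=-t^2\Tr G(p).
\end{align*}
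This appends copies of $p$ with borders $te_if_j^\dagger$, and changes neither the list $\mu$ nor the matrix $E$. Regard the borders of all the copies as vectors in $\mathcal H\otimes\mathbb C^m$. The sum of the associated rank-one operators is $|X\rangle\!\rangle\langle\!\langle X|+t^2I$. It is separable for large $t$, because the identity lies in the interior of the separable cone \cite{zhsl}. Two decompositions of a positive operator into rank-one terms are related by a unitary mixing of their vectors, after padding with zeros. Thus, after adding uncoupled copies of $p$, a unitary that only mixes the copies makes every border a product vector, that is, an operator of rank at most one. This unitary preserves the bulk, and \eqref{eq:effective} follows.

\textit{Comparison of two pairs.} Let $p\leq p'$ be regular and put $k=n(p')-n(p)$. Suppose that $X^\dagger(G(p')-G(p))X<0$ for some $X:\mathbb C^{k+1}\to\mathcal H$, and choose $S=-X^\dagger G(p)X$. Monotonicity of the entry in position $n(p)+k+1=n(p')+1$, together with \eqref{eq:effective}, gives
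\begin{align*}
0=\mu_{k+1}(p,X,S)\leq\mu_1(p',X,S)<0,
\end{align*}
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loewner}]
Let $p$ be regular of size $d$, and choose $0<a<1<b$ with $aI\leq p\leq bI$. Apply Lemma~\ref{lem:probe} to these two inequalities. The first shows that $G(p)$ has at least $d-n(p)$ eigenvalues not smaller than $(1-a)^{-1}>0$. The second shows that it has at least $n(p)$ eigenvalues not larger than $(1-b)^{-1}<0$. Thus $G(p)$ is invertible, with exactly $n(p)$ negative eigenvalues. Define
\begin{align*}
M_0(p)=I-G(p)^{-1}.
\end{align*}
For regular $p\leq p'$, write $G=G(p)$ and $G'=G(p')$, and let $n_-$ count negative eigenvalues. Taking the two Schur complements of $\left(\begin{smallmatrix}G'&I\\I&G^{-1}\end{smallmatrix}\right)$ yields
\begin{align*}
n_-(G)+n_-(G'-G)=n_-(G')+n_-(G^{-1}-G'^{-1}).
\end{align*}
By Lemma~\ref{lem:probe}, the left-hand side is at most $n_-(G')$. Hence $M_0(p)\leq M_0(p')$.

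For an arbitrary pair, put $M(p)=\lim_{\eta\downarrow0}M_0(e^\eta p)$. This map is monotone, covariant, compatible with direct sums, and continuous from above, and $M(tI)=tI$. Concavity follows by the usual two-block argument. For $0<\theta<1$, a rotation of $p\oplus p'$ has upper left block $\bar p=\theta p+(1-\theta)p'$. By \eqref{eq:border}, it is bounded above by $(\bar p+\delta I)\oplus LI$ for large $L$. Therefore
\begin{align*}
\theta M(p)+(1-\theta)M(p')\leq M(\bar p+\delta I),
\end{align*}
and we let $\delta\downarrow0$. Being concave on an open convex set, $M$ is continuous. For regular $p$, the bounds $M(e^{-\eta}p)\leq M_0(p)\leq M(p)$ now give $M(p)=M_0(p)$, which proves the assertion about eigenvalues.
\end{proof}

\subsection{Analyticity with universal bounds}

Analyticity of such matrix functions is known \cite{ptd,palfia}. Since uniformity of the bounds is essential here, we derive the required form from the one-variable theory. The norm of a pair is the larger of its two operator norms.

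\begin{lemma}\label{lem:analytic}
If $aI\leq p\leq bI$ with $a>0$, then $M$ extends holomorphically to the pairs of complex matrices at distance less than $a/22$ from $p$, and has norm at most $4b$ there.
\end{lemma}

\begin{proof}
Take Hermitian pairs $p',\Delta$ with $\|p'-p\|\leq a/2$ and $\|\Delta\|\leq a/2$, and a unit vector $\xi$. The function $\phi(t)=\xi^\dagger M(p'+t\Delta)\xi$ maps $(-1,1)$ into $[0,2b]$. It is operator concave, since for a Hermitian matrix $T$ of norm less than one,
\begin{align*}
\phi(T)=(I\otimes\xi)^\dagger M(I\otimes p'+T\otimes\Delta)(I\otimes\xi).
\end{align*}
The integral representation of operator-convex functions \cite[Section V.4]{bhatia} gives a finite positive measure $m$ such that
\begin{align*}
\phi(t)=c_0+c_1t-\int_{-1}^1\frac{t^2}{1-st}\,dm(s).
\end{align*}
Nonnegativity of $\phi(t)$ and $\phi(-t)$, as $t\uparrow1$, bounds both $|c_1|$ and the mass of $m$ by $c_0$. Consequently, $t\mapsto M(p'+t\Delta)$ is a power series on $(-1,1)$ whose coefficients have norm at most $2b$.

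The same holds at $p$ for the convolution of $M$ with a smooth probability density supported in a ball of radius less than $a/2$. For this smooth function, the $k$th coefficient is a homogeneous polynomial of degree $k$ in $\Delta$. Polarization costs a factor at most $e^k$, and splitting into real and imaginary parts a factor $2^k$. Hence this polynomial has norm at most $2b\,(4e\|\Delta\|/a)^k$ for complex $\Delta$. The series is therefore bounded by $4b$ for $\|\Delta\|<a/22$. Shrinking the support of the density and applying Montel's theorem completes the proof.
\end{proof}

\begin{proposition}[Uniform analyticity of spectral means]\label{prop:analytic}
Let $p=(A,B)$ have size $d$, and put $p_s=(A^s,B^s)$. For every spectral mean and every $k\geq1$, the function
\begin{align*}
T_k(s)=\sum_{j=1}^d\big(\log y_j(p_s)\big)^k
\end{align*}
is real analytic on $\mathbb R$. There is $s_1>0$, depending on $p$ but not on the spectral mean, such that $T_k$ extends holomorphically to $|s|<s_1$, with $|T_k|\leq d$.
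\end{proposition}

\begin{proof}
By Lemma~\ref{lem:analytic}, $N(s,u)=M(e^{-u}p_s)-I$ is holomorphic near $\mathbb R^2$. Fix a real $s$ and choose $a>0$ with $p_s\geq aI$. The matrix function $t\mapsto M(tp_s)$ is concave on $(0,\infty)$ and bounded below by $taI$, so its derivative is at least $aI$. Each of its ordered eigenvalues thus increases with slope at least $a$, and the order of a zero of $\det(M(tp_s)-I)$ is the number of eigenvalues that cross $1$ there. By Theorem~\ref{thm:loewner}, this number is the jump of $n(tp_s)$. Hence the real zeros of $u\mapsto\det N(s,u)$, with multiplicities, are exactly the numbers $\log y_j(p_s)$.

Surround these zeros by small circles that enclose no other zeros. For nearby real $s$, continuity of $y$ and the argument principle give
\begin{align}
T_k(s)=\frac1{2\pi i}\oint u^k\,\frac{\partial_u\det N(s,u)}{\det N(s,u)}\,du,
\label{eq:contour}
\end{align}
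which is analytic in $s$.

For the uniform statement, put $u_0=1/100$. Choose $s_0>0$, depending only on $p$, so that $\|e^{-u}p_s-I\|<1/22$ for complex $|s|\leq s_0$ and $|u|\leq u_0$. On this set $\|N\|\leq5$, and $N(0,u)=(e^{-u}-1)I$. The Schwarz lemma gives
\begin{align*}
\|N(s,u)-N(0,u)\|\leq10|s|/s_0.
\end{align*}
There is thus $s_1$, depending only on $s_0$, such that $N(s,u)$ is invertible for $|s|<s_1$ and $|u|=u_0$. Its determinant then has exactly $d$ zeros in $|u|<u_0$. The integral \eqref{eq:contour} over this circle is holomorphic in $|s|<s_1$, is bounded by $d$, and agrees with $T_k$ for small real $s$.
\end{proof}

\section{Dependence on the R\'enyi order}\label{sec:order}

So far, each order has been treated separately. We now use the fact that all orders belong to the same experiment.

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Put $A=\sigma^{-1/2}\rho\sigma^{-1/2}$ and $B=\sigma^{-1}$. Under \eqref{eq:substitution}, the path $p_s=(A^s,B^s)$ corresponds to
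\begin{align*}
\rho_s=B^{-s/2}A^sB^{-s/2},\qquad\sigma_s=B^{-s},
\end{align*}
which joins $(I,I)$ at $s=0$ to $(\rho,\sigma)$ at $s=1$. Let $x(\alpha,s)$ be the list of Proposition~\ref{prop:spectrum} for this pair, and define
\begin{align*}
P_k(\alpha,s)=\sum_{j=1}^d\big(\log x_j(\alpha,s)\big)^k.
\end{align*}
For each $\alpha>1$, Propositions~\ref{prop:mean} and~\ref{prop:analytic} show that $P_k(\alpha,\cdot)$ is real analytic on $\mathbb R$. Since it equals $(-\alpha)^kT_k$, Cauchy's estimate gives
\begin{align}
P_k(\alpha,s)=\sum_{N\geq0}c_{k,N}(\alpha)s^N\quad(|s|<s_1),\qquad|c_{k,N}(\alpha)|\leq d\,\alpha^ks_1^{-N},
\label{eq:cauchy}
\end{align}
with $s_1$ independent of $\alpha$.

We claim that $c_{k,N}$ is a polynomial on $(1,\infty)$. Consider first $E_j(\alpha,s)=e_j(x(\alpha,s))$. This is an entire symmetric function of the numbers $\log x_i$, and hence an entire function of $P_1,\dots,P_d$, so it is analytic in $s$. By \eqref{eq:exterior},
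\begin{align*}
E_j(\alpha,s)=Q_\alpha(\wedge^j\rho_s,\wedge^j\sigma_s)=\int e^{\alpha t}\,d\nu_{j,s}(t).
\end{align*}
The measure $\nu_{j,s}$ has bounded mass as $s\to0$. Since $\rho_s^{-1}\sigma_s$ is similar to $A^{-s}$, it is supported in $|t|\leq j|s|\,\|\log A\|$ by \eqref{eq:support}. A divided difference of order $N+1$ in $\alpha$, at any fixed distinct nodes, is therefore $O(|s|^{N+1})$. It follows that all such divided differences annihilate the coefficient of $s^N$ in $E_j$, which is thus a polynomial in $\alpha$.

At $s=0$ we have $E_j=\binom dj$, independently of $\alpha$. Near these values, $P_k$ is a fixed analytic function of $E_1,\dots,E_d$, namely
\begin{align*}
P_k=\frac1{2\pi i}\oint_{|w-1|=1/2}(\log w)^k\,\frac{\chi'(w)}{\chi(w)}\,dw,\qquad\chi(w)=\sum_{j=0}^d(-1)^jE_jw^{d-j}.
\end{align*}
Each $c_{k,N}$ is consequently a polynomial in finitely many Taylor coefficients of the $E_j$, and the claim follows.

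By the bound in \eqref{eq:cauchy}, the degree of $c_{k,N}$ is at most $k$, for every $N$. Every divided difference of order $k+1$ of $P_k(\cdot,s)$, at nodes in $(1,\infty)$, thus vanishes for small $s$. By real analyticity, it also vanishes at $s=1$. Hence $P_k(\alpha,1)$ is a polynomial of degree at most $k$ on $(1,\infty)$. Write $x_j(\alpha)=x_j(\alpha,1)$. Newton's identities now provide a real polynomial $\Psi(\alpha,\lambda)$, of total degree $d$ and monic in $\lambda$, such that
\begin{align}
\Psi(\alpha,\lambda)=\prod_{j=1}^d\big(\lambda-\log x_j(\alpha)\big)
\label{eq:curve}
\end{align}
for $\alpha>1$.

This identity extends to all real $\alpha$. Indeed, let $\lambda_1(\alpha),\dots,\lambda_d(\alpha)$ be the roots of $\Psi(\alpha,\cdot)$. The functions $e_j(e^{\lambda_1(\alpha)},\dots,e^{\lambda_d(\alpha)})$ and $Q_\alpha(\wedge^j\rho,\wedge^j\sigma)$ are entire and agree on $(1,\infty)$, so they agree everywhere. For real $\alpha$, the numbers $e^{\lambda_j(\alpha)}$ are therefore the positive numbers $x_j(\alpha)$. Thus $\max_j|\operatorname{Im}\lambda_j(\alpha)|$ is a continuous function on $\mathbb R$ with values in $2\pi\mathbb Z$. It vanishes for $\alpha>1$, and hence everywhere.

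The Helton--Vinnikov theorem \cite{hv}, in the form of the Lax conjecture \cite{lpr}, states the following. If a real homogeneous polynomial of degree $d$ in $(\lambda,u,v)$ is monic in $\lambda$ and has only real roots in $\lambda$ for all real $u,v$, then it equals $\det(\lambda I-uH_0-vH_1)$ for real symmetric $d\times d$ matrices $H_0,H_1$. We apply it to
\begin{align*}
(u+v)^d\,\Psi\Big(\frac v{u+v},\frac\lambda{u+v}\Big),
\end{align*}
whose roots are real also at $u+v=0$, by continuity. We conclude that the numbers $\log x_j(\alpha)$ are the eigenvalues of $(1-\alpha)H_0+\alpha H_1$. Since $Q_\alpha(\rho,\sigma)=\sum_jx_j(\alpha)$, this proves \eqref{eq:rigidity}.

It remains to identify the three spectra. At $\alpha=0$, equation \eqref{eq:exterior} reads $e_j(x(0))=\Tr\wedge^j\rho$, so $x(0)$ is the spectrum of $\rho$. Likewise, $x(1)$ is the spectrum of $\sigma$. For $\alpha>1$, the spectral mean of Proposition~\ref{prop:mean} takes the commuting pair $(A,tI)$ to the numbers $\lambda_j(A)^{1-1/\alpha}t^{1/\alpha}$. Bounding $B$ between two multiples of $I$ shows that $y_j(A,B)\to\lambda_j(A)$ as $\alpha\to\infty$. The numbers $\alpha^{-1}\log x_j(\alpha)$ therefore tend to the eigenvalues of $-\log A$. They also tend to those of $H_1-H_0$, and $A^{-1}$ is similar to $\rho^{-1}\sigma$.
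\end{proof}

\begin{remark}[The remaining freedom]\label{rem:freedom}
Two monotone representations give polynomials \eqref{eq:curve} that agree at $\alpha=0$, at $\alpha=1$, and in their terms of degree $d$. Their difference is $\alpha(1-\alpha)$ times a polynomial of degree at most $d-3$. For a given pair of states, the experiment is thus determined up to at most $(d-1)(d-2)/2$ real numbers.
\end{remark}

\begin{remark}[Comparison with the canonical reverse test]
Stahl's measure for $\Tr e^{H_0+\alpha(H_1-H_0)}$ consists of atoms at the eigenvalues of $H_1-H_0$ and an absolutely continuous part between them \cite{stahl}. In every monotone representation, the atoms of the likelihood ratio are therefore located at the likelihood ratios of Matsumoto's canonical reverse test.
\end{remark}

\section{The experiment selected by a qubit pair}\label{sec:qubits}

For faithful qubit states, let $a,b,c\geq0$ be one half of the logarithm of the ratio of the larger to the smaller eigenvalue of $\rho$, $\sigma$, and $\rho^{-1}\sigma$, respectively. The Bloch vectors have lengths $\tanh a$ and $\tanh b$. If $\vartheta$ is the angle between them, computing $\Tr[\rho^{-1}\sigma]$ gives the hyperbolic law of cosines,
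\begin{align}
\cosh c=\cosh a\cosh b-\sinh a\sinh b\cos\vartheta.
\label{eq:cosines}
\end{align}
Thus $|a-b|\leq c\leq a+b$, and both inequalities are strict exactly when the states do not commute.

\begin{corollary}[Uniqueness for qubits]\label{cor:qubits}
All monotone classical representations agree on faithful qubit pairs, and
\begin{align}
Q_\alpha(\rho,\sigma)=2(\det\rho)^{\frac{1-\alpha}2}(\det\sigma)^{\frac\alpha2}\cosh\sqrt{(1-\alpha)a^2+\alpha b^2-\alpha(1-\alpha)c^2}.
\label{eq:qubit}
\end{align}
For $\rho\neq\sigma$, put $\beta=(b^2-a^2-c^2)/(2c)$ and $\kappa=\sqrt{a^2-\beta^2}$. The experiment is given on $[-1,1]$ by
\begin{align}
dF(u)&=\sqrt{\det\rho}\;e^{\beta u}\,dm_\kappa(u),\qquad
dR(u)=\sqrt{\det\sigma}\;e^{(\beta+c)u}\,dm_\kappa(u),\notag\\
m_\kappa&=\delta_{-1}+\delta_1+\kappa\,\frac{I_1\big(\kappa\sqrt{1-u^2}\big)}{\sqrt{1-u^2}}\,du,
\label{eq:bessel}
\end{align}
where $I_1$ is the modified Bessel function. One has $\kappa>0$ if and only if $[\rho,\sigma]\neq0$.
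\end{corollary}

\begin{proof}
In Theorem~\ref{thm:rigidity}, $\Tr H_0=\log\det\rho$ and $\Tr H_1=\log\det\sigma$. Expanded in Pauli matrices, the traceless parts of $H_0,H_1$ are vectors $\boldsymbol a,\boldsymbol b$ with $|\boldsymbol a|=a$, $|\boldsymbol b|=b$, and $|\boldsymbol b-\boldsymbol a|=c$. Hence
\begin{align*}
|(1-\alpha)\boldsymbol a+\alpha\boldsymbol b|^2=(1-\alpha)a^2+\alpha b^2-\alpha(1-\alpha)c^2,
\end{align*}
which gives \eqref{eq:qubit}. For $c>0$, this expression equals $(\beta+\alpha c)^2+\kappa^2$, and $\kappa$ is the height of the Euclidean triangle over its side $c$. It is positive exactly when the triangle inequalities are strict. Finally, the classical identity
\begin{align*}
\int e^{zu}\,dm_\kappa(u)=2\cosh\sqrt{z^2+\kappa^2},
\end{align*}
which is the $2\times2$ case of the Bessis--Moussa--Villani representation \cite{mk}, shows that \eqref{eq:bessel} has the Hellinger transform \eqref{eq:qubit}.
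\end{proof}

\begin{corollary}[Finite alphabets and the Umegaki relative entropy]\label{cor:finite}
In a monotone classical representation, the experiment of every noncommuting faithful qubit pair has infinitely many outcomes, and satisfies
\begin{align*}
D(R\Vert F)>\Tr[\sigma(\log\sigma-\log\rho)].
\end{align*}
In particular, the joint laws of retrodictive tests with finite alphabets do not form a monotone representation, however the references and implementations are chosen.
\end{corollary}

\begin{proof}
For $\kappa>0$, the likelihood ratio in \eqref{eq:bessel} has a nonatomic part. Differentiating \eqref{eq:qubit} at $\alpha=1$ gives
\begin{align*}
D(R\Vert F)=\frac12\log\frac{\det\sigma}{\det\rho}+\frac{\tanh b}{2b}\,(b^2-a^2+c^2).
\end{align*}
The Umegaki relative entropy is the same expression with $c^2$ replaced by $c_0^2=a^2+b^2-2ab\cos\vartheta$. For noncommuting states, the Golden--Thompson inequality $\Tr e^{\log\sigma-\log\rho}\leq\Tr[\rho^{-1}\sigma]$ is strict, and it reads $\cosh c_0<\cosh c$.
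\end{proof}

\begin{corollary}[No classical processing on a single sample]\label{cor:single}
No classical representation has the property that, for every faithful pair and every channel, one stochastic map takes both laws of the input experiment to those of the output experiment.
\end{corollary}

\begin{proof}
Such a representation would be monotone by classical data processing, so it would obey \eqref{eq:bessel}. Consider the channel that prepares $|+\rangle$, $|-\rangle$, or $|0\rangle$, with the two input distributions
\begin{align*}
\boldsymbol r=\big(\tfrac16,\tfrac13,\tfrac12\big),\qquad\boldsymbol s=\big(\tfrac13,\tfrac16,\tfrac12\big),\qquad\|\boldsymbol r-\boldsymbol s\|_1=\tfrac13.
\end{align*}
The outputs have Bloch vectors $(\mp\frac16,0,\frac12)$, and do not commute. Here $a=b$ and $\beta=-c/2$, and \eqref{eq:cosines} gives $\sinh(c/2)=\sinh a\sin(\vartheta/2)$. Since $\sqrt{\det\rho}=\sqrt{\det\sigma}=1/(2\cosh a)$, discarding the density in $m_\kappa$ yields
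\begin{align*}
\|R-F\|_1=\int\frac{|\sinh(cu/2)|}{\cosh a}\,dm_\kappa(u)>\frac{2\sinh(c/2)}{\cosh a}=2\tanh a\,\sin\frac\vartheta2=\frac13.
\end{align*}
A stochastic map cannot increase the total variation distance.
\end{proof}

\section{Consistency of the hypotheses, and nonuniqueness for qutrits}\label{sec:existence}

We finally verify that monotone representations exist and that Corollary~\ref{cor:qubits} is sharp in the dimension. The construction combines known tools. Factorizations of piecewise constant matrix functions are related to Fuchsian systems in \cite{es}, monodromy maps are used to pass between additive and multiplicative eigenvalue problems in \cite{boalch}, and complex interpolation is used to prove data processing in \cite{beigi}.

Given a positive definite pair, let $W(x)$ equal $\rho$ for $x<0$, the identity for $0<x<1$, and $\sigma$ for $x>1$. By the Wiener--Masani theorem \cite{wm}, there is a holomorphic matrix function $Y$ on the upper half-plane, bounded together with its inverse, whose boundary values satisfy $YY^\dagger=W$. It is unique up to a constant unitary on the right.

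Across an interval on which $W=W_k$, the function $Y$ continues to the lower half-plane as $W_k[Y(\bar z)^\dagger]^{-1}$. The logarithmic derivative $\Omega=Y^{-1}Y'$ therefore extends to $\mathbb C\setminus\{0,1\}$, with $\Omega(\bar z)^\dagger=-\Omega(z)$. Cauchy's estimate bounds it by a constant over the distance from $z$ to $\{0,1\}$. Hence there are Hermitian matrices $H_0,H_1$ with
\begin{align}
\Omega(z)=\frac1{2\pi i}\Big(\frac{H_0}z+\frac{H_1}{1-z}\Big)=\frac{H(z)}{2\pi i\,z(1-z)},\qquad H(z):=(1-z)H_0+zH_1.
\label{eq:fuchsian}
\end{align}

\begin{proposition}[A monotone representation]\label{prop:existence}
With $H$ as in \eqref{eq:fuchsian}, the formula $Q_\alpha(\rho,\sigma)=\Tr e^{H(\alpha)}$ defines a monotone classical representation.
\end{proposition}

\begin{proof}
Continuation counterclockwise around $0$ changes $Y$ into $\rho Y$, and continuation clockwise around $1$ changes it into $\sigma Y$. Integrating $Y'=Y\Omega$ over circles of small radius $r$ thus gives
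\begin{align}
Y(r)^{-1}\rho\,Y(r)=e^{H_0}+O(r),\qquad Y(1-r)^{-1}\sigma\,Y(1-r)=e^{H_1}+O(r).
\label{eq:monodromy}
\end{align}
In particular, $Q_0=\Tr\rho$ and $Q_1=\Tr\sigma$. By Stahl's theorem \cite{stahl}, $Q_\alpha=\int e^{\alpha t}d\nu(t)$ for a positive measure $\nu$ of compact support. For states, $F=\nu$ and $dR=e^td\nu$ therefore form an experiment. For scalar pairs, \eqref{eq:monodromy} gives $H_0=\log\rho$ and $H_1=\log\sigma$. By uniqueness, the factor $Y$ respects unitary conjugations, direct sums, and tensor products. These facts give the three rules of Definition~\ref{def:representation}.

Let $\Phi$ have Kraus operators $K_j$, and mark the quantities of the output pair with tildes. On the real axis, the functions $L_j=\widetilde Y^{-1}K_jY$ satisfy
\begin{align*}
\sum_jL_j^\dagger L_j=I\quad\text{on }(0,1),\qquad\sum_jL_jL_j^\dagger=I\quad\text{outside }[0,1].
\end{align*}
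Put $\Theta(z)=\frac1{\pi i}\log\frac{z-1}z$. Its real part lies in $[0,1]$, equals $1$ on $(0,1)$, and equals $0$ outside $[0,1]$. For any faithful input and output states $\omega,\widetilde\omega$, the vector
\begin{align*}
v(z)=\big(\widetilde\omega^{(1-\Theta(z))/2}L_j(z)\,\omega^{\Theta(z)/2}\big)_j
\end{align*}
is bounded and holomorphic in the upper half-plane, with Hilbert--Schmidt norm one on the boundary. Thus $\|v\|\leq1$, and so $\operatorname{Re}\langle v(\alpha),iv'(\alpha)\rangle\leq0$ for real $\alpha\neq0,1$. Write $\theta=\operatorname{Re}\Theta(\alpha)$, $J=H(\alpha)-\log\omega$, and $\widetilde J=\widetilde H(\alpha)-\log\widetilde\omega$. Using $L_j'=L_j\Omega-\widetilde\Omega L_j$ and $\Theta'(z)/2=-1/(2\pi i\,z(1-z))$, this inequality becomes
\begin{align}
\frac1{\alpha(1-\alpha)}\sum_j\Tr\big[\omega^\theta L_j^\dagger\,\widetilde\omega^{1-\theta}(L_jJ-\widetilde JL_j)\big]\leq0,
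\label{eq:boundary}
\end{align}
where $L_j$ is evaluated at $\alpha$.

If $0<\alpha<1$, choose $\omega=e^{H(\alpha)}/Q_\alpha$ and $\widetilde\omega=\sum_jL_j\omega L_j^\dagger$. Otherwise, choose $\widetilde\omega=e^{\widetilde H(\alpha)}/\widetilde Q_\alpha$ and $\omega=\sum_jL_j^\dagger\widetilde\omega L_j$. In both cases these are faithful states, and the sum in \eqref{eq:boundary} equals $\Tr[\omega J]-\Tr[\widetilde\omega\widetilde J]$. By the Gibbs variational principle, $\Tr[\omega J]\leq\log Q_\alpha$, with equality at $\omega=e^{H(\alpha)}/Q_\alpha$, and likewise for the output. We obtain $Q_\alpha\leq\widetilde Q_\alpha$ in the first case and $Q_\alpha\geq\widetilde Q_\alpha$ in the second.
\end{proof}

If $\Phi$ is a channel, so is $X\mapsto\Phi(X^T)^T$. Transposing both states before applying a monotone representation therefore gives another one.

\begin{proposition}[Nonuniqueness for qutrits]\label{prop:qutrits}
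The representation of Proposition~\ref{prop:existence} and its transposed version differ on some faithful qutrit pair.
\end{proposition}

\begin{proof}
Put $h_k=H_k/(2\pi i)$. Since $Y$ is unitary on $(0,1)$, equation \eqref{eq:fuchsian} shows that $Y(x)x^{-h_0}$ and $Y(x)(1-x)^{h_1}$ have unitary limits at $0$ and at $1$, respectively. Normalize the first limit to $I$ and call the second $U$. By \eqref{eq:monodromy}, $H_0=\log\rho$ and $H_1=U^\dagger(\log\sigma)U$.

The matrix $U$ is Drinfeld's Knizhnik--Zamolodchikov associator \cite{drinfeld}. For small arguments, $\log U$ is a convergent Lie series without linear terms. With our conventions, the words $h_1h_0$, $h_1h_0^2$, and $h_1^2h_0$ occur in $U$ with the iterated integrals $\zeta(2)$, $\zeta(3)$, and $\zeta(2,1)=\zeta(3)$ as coefficients. Up to terms of degree four, this gives
\begin{align*}
\log U=\frac1{24}[H_0,H_1]+\frac{i\zeta(3)}{8\pi^3}\big[H_0-H_1,[H_0,H_1]\big]+\cdots.
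\end{align*}
Take $\rho=e^{sX}$ and $\sigma=e^{sZ}$, with Hermitian $X,Z$, and write $C=[X,Z]$. Cyclicity of the trace gives $\Tr\big(X^2[[X-Z,C],Z]\big)=\Tr C^3$, and hence
\begin{align*}
\Tr[H_0^2H_1]=s^3\Tr[X^2Z]-\frac{s^5}{24}\Tr\big(X^2[C,Z]\big)-\frac{i\zeta(3)}{8\pi^3}\,s^6\Tr C^3+O(s^7).
\end{align*}
Transposing $X$ and $Z$ preserves the first two terms and reverses the sign of the third. The third term is nonzero for $X=\operatorname{diag}(1,2,3)$, $Z_{jj}=0$, and $Z_{jk}=i/(j-k)$, since then $C$ has zero diagonal and all other entries equal to $i$. Thus, for small $s>0$, transposition changes the polynomial $\Tr H(\alpha)^3$.

The factor $Y$ respects exterior powers, so the list $x(\alpha)$ of Proposition~\ref{prop:spectrum} is the spectrum of $e^{H(\alpha)}$. The two representations therefore give different lists for some $\alpha$. By \eqref{eq:exterior}, they differ on $(\rho,\sigma)$ or on $(\wedge^2\rho,\wedge^2\sigma)$. After normalization, both are qutrit pairs.
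\end{proof}

\section{Discussion}\label{sec:discussion}

When data processing is required only for operator-convex generators, the reference of a retrodictive test selects among a continuum of classical representations. Requiring it at all R\'enyi orders removes this choice for faithful qubit pairs, and leaves at most $(d-1)(d-2)/2$ real parameters for a faithful pair in dimension $d$. The argument uses the hypotheses in all dimensions, even when the conclusion concerns a single qubit, since both the de Finetti average and the probe construction involve systems of unbounded size.

The monotone representations are not completely classified in dimension $d\geq3$. Are the two mutually transposed representations of Section~\ref{sec:existence} the only ones? If so, every monotone representation would have to distinguish some pair of states from its time reversal. We also leave open whether the rule for flagged mixtures follows from the other two rules and monotonicity.

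\end{document}
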